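\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[T1]{fontenc}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inr}[1]{\langle #1\rangle}

\title{Link Prediction in Sparse and Low-Rank Graphs\\ from a Near-Optimal Number of Features}
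\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many linear features of a weighted graph must be observed, or forecast, before the graph can be reconstructed efficiently. We construct one map with $O(rk\log^{10}n)$ features from which every $n\times n$ matrix of rank $r$ with at most $k$ non-zero entries per row and column is recovered in polynomial time. No map can use fewer than $rk$ features, and earlier efficient methods lose a further factor $\min(r,k)$ when $rk\le n$. More generally, $rk$ can be replaced by the largest number of non-zero entries in a basis of rows or of columns, which covers hubs and communities of unequal sizes. No incoherence or conditioning is assumed. The decoder attains the minimax rate under noise up to logarithmic factors, and gives an oracle inequality for the prediction of the adjacency matrix from autoregressive features. In contrast, the mixed $\ell_1$ and trace-norm penalty can need quadratically more features, however they are chosen.
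\end{abstract}

\section{Introduction}

Social, commercial and biological networks are often modeled by adjacency matrices that are both sparse and of low rank. Richard, Ga\"iffas and Vayatis \cite{RGV} predict such a network by forecasting $d$ linear features $\omega(A_{T+1})$ and fitting a matrix to the forecast, with the sum of an $\ell_1$ norm and a trace norm as penalty \cite{RSV}. Their guarantees on the matrix itself rest on a restricted eigenvalue assumption, and they leave open the question of which measurements best summarize a graph (see also \cite{RSV2}). The possible gain is large. A graph made of $r$ disjoint communities, each a rank-one block of size $k$, has about $2rk$ parameters. Sparsity alone counts $rk^2$ parameters, and low rank alone counts about $2rn$. In this paper we show that the whole gain can be obtained in polynomial time, up to logarithmic factors.

Exploiting the two structures together is known to be difficult; see the recent survey \cite{CMR}. Stable decoders exist at the parameter count if computation is unrestricted \cite{LLB}, but with Gaussian measurements a combination of norms does essentially no better than the best single norm \cite{Oymak,KSJ}. Related problems are as hard as planted clique \cite{MaWu,BB}. Positive results concern matrices that live on few rows and columns, which can be recovered near-optimally from nested measurements \cite{BR,FGJR} or under a peakiness assumption \cite{LWB}. This model does not capture a graph whose communities cover all the nodes. A matrix of rank $r$ and maximum degree $k$, with $rk\le n$, may occupy $rk$ rows and columns. Up to logarithms, the bound for nested measurements is then $r^2k$, and the bound for sparse recovery is $rk^2$. For constant rank and $k$-sparse singular vectors, the sketches of \cite{LV} have size of order $rk^2/\log k$ or $rk^2$. For $k$-sparse factors, \cite{WY} reaches size about $rk$ with an inefficient decoder, and a larger polynomial in $r$ and $k$ with an efficient one. To our knowledge, the best polynomial-time bound for rank $r$ and degree $k$ was therefore $rk\min(r,k)$. For $r=k=\sqrt n$ this is $n^{3/2}$, and we reduce it to $n$.

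Our features are random sign matrices, all multiplied entrywise by the same matrix of heavy-tailed weights. Sparse recovery then reveals a random sample of entries with high precision, and the low rank is used to fill in the others. Such weights come from precision sampling in data streams \cite{AKO}. Sampling entries in proportion to their squares goes back to \cite{AM}, and the coarse-to-fine use of a sketch is in the spirit of \cite{KLMMS}. Those results concern an input fixed before the randomness is drawn. Here the features drive the dynamics, so the future graph depends on them, and we need one map that works for all graphs at once. The main work is to obtain this uniformity when the support, the degrees and the scales of the singular values are all unknown.

Section~2 presents the model, the features and the main result. Section~3 contains the precise upper and lower bounds. Section~4 describes the algorithm and discusses its scope. All proofs are in the appendix.

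\section{Estimation of sparse and low-rank graphs from designed features}

A weighted graph on $n\ge2$ nodes, possibly directed, is a matrix $A\in\R^{n\times n}$. The degree of a row or column is its number of non-zero entries.

\paragraph*{Sparsity and low rank.} We measure the two properties by a single number.

\begin{definition}
The \emph{basis size} $s(A)$ is the largest total degree of a linearly independent set of rows, or of a linearly independent set of columns, of $A$. For an integer $s\ge1$, let $\cA_s=\{A: s(A)\le s\}$.
\end{definition}

If $A$ has rank $r$ and all degrees at most $k$, then
\[
s(A)\le\min\{\norm{A}_0,\ rk\}.
\]
The basis size can be far smaller than both terms. If, after permutation, $A$ is block diagonal with blocks of sizes $n_a$ and ranks $r_a$, then $s(A)\le\sum_a r_an_a$. This is the number of free parameters within a factor $2$. In particular, every disjoint union of rank-one communities is in $\cA_n$, although it may have order $n^2$ edges and rank of order $n$. Overlaps are allowed too: a sum of $r$ rank-one communities of size $k$, with each node in at most $b$ of them, is in $\cA_{brk}$.

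\paragraph*{Autoregressive linear features.} Following \cite{RGV}, a feature map has the form $\omega(A)=(\inr{\Omega_j,A})_{j\le d}$, and the graph sequence obeys
\begin{equation}\label{eq:var}
\omega(A_{t+1})=W_0^\top\omega(A_t)+N_{t+1}.
\end{equation}
We observe $A_0,\dots,A_T$ and want to predict $A_{T+1}$.

\paragraph*{Notations.} We write $\norm{\cdot}_F$, $\norm{\cdot}_*$ and $\norm{\cdot}_1$ for the Frobenius, trace and entrywise $\ell_1$ norms, $\norm{\cdot}_0$ for the number of non-zero entries, and $\circ$ for the entrywise product. Positions are denoted by $e=(i,j)$. The Euclidean norm of the $m$ largest entries of $X$ is $\norm{X}_{(m)}$. Here and below, entries are ordered by absolute value, and all are taken if there are fewer than $m$. The matrix $X_I$ keeps the rows in $I$ and $X|_S$ keeps the positions in $S$, the rest being set to zero. We put
\[
L=1+\lceil\log_2n\rceil,\qquad \cD=\{1,2,4,\dots,2^{L-1}\}.
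\]
The letters $C,c$ denote positive absolute constants that may change between lines. Running times count real arithmetic operations, with the SVD as a primitive.

\subsection{Prediction through heavy-tailed features}

Draw independent weights $w_e\in\cD$, one for each position, with
\[
\P(w_e\ge h)=h^{-2}\qquad(h\in\cD).
\]
Independently, draw matrices $\Xi_1,\dots,\Xi_d$ of independent uniform signs. Our features are
\begin{equation}\label{eq:design}
\Omega_j=\frac{w\circ\Xi_j}{\bar w},\qquad\text{where }\bar w=\frac{\norm{w}_F}{n}.
\end{equation}
Thus $\norm{\Omega_j}_F=n$, as for a plain sign matrix. By symmetry, $\E\norm{\omega(X)}_2^2=d\norm{X}_F^2$ for every fixed $X$.

The decoder is Algorithm~\ref{alg}. It is deterministic, receives $y\in\R^d$, the integer $s$ and a crude bound $\Gamma>0$ on the norm of the target, and produces matrices $X_0,X_1,\dots$ To predict $A_{T+1}$, we run it on the forecast $y=\hat W^\top\omega(A_T)$, where $\hat W$ is an estimate of $W_0$.

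\subsection{Main result}

Up to logarithmic factors, our results say the following. Recovery of all of $\cA_s$ requires $s$ features, and the features \eqref{eq:design} achieve this in polynomial time. With noise of level $\sigma$ on each feature, the squared Frobenius error is
\[
\frac{\sigma^2s}{d},
\]
and no features of the same norm allow a better rate. For the mixed penalty, exact recovery of $\cA_s$ requires order $\min(s,n)^2$ features, whatever the feature map.

\section{Oracle inequalities and lower bounds}

The first theorem holds uniformly over matrices and over perturbations of their features.

\begin{theorem}\label{thm:main}
Let $d\ge CsL^{10}$. With probability at least $1-n^{-2}$, the map \eqref{eq:design} has the following property. For all $\Gamma>0$, all $A\in\cA_s$ with $\norm{A}_F\le\Gamma$, all $y\in\R^d$ and all $\ell\ge0$,
\begin{equation}\label{eq:main}
\norm{X_\ell-A}_F\le2^{-\ell}\Gamma+CL^{3/2}\,\frac{\norm{y-\omega(A)}_2}{\sqrt d}.
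\end{equation}
The matrix $X_\ell$ is computed in time polynomial in $n$, $d$, $\ell$ and $\log(2+\norm{y}_2/\Gamma)$.
\end{theorem}

The decoder is not told the noise level. Without noise it converges geometrically to $A$, with a number of features that depends neither on the accuracy nor on the condition number. A graph with integer weights is recovered exactly by rounding $X_\ell$ once $2^\ell>2\Gamma$.

We call a map \emph{good} if it belongs to the event on which Theorem~\ref{thm:main} is proved (Proposition~\ref{prop:design} below). For prediction we use the following condition, which allows dependent noise coordinates.

\begin{assumption}\label{ass}
For all $u\in\R^d$, $\E\exp\inr{u,N_{T+1}}\le\exp(\sigma^2\norm{u}_2^2/2)$.
\end{assumption}

\begin{theorem}\label{thm:oracle}
Fix a good map $\omega$, and suppose that \eqref{eq:var} and Assumption~\ref{ass} hold. Let $\hat W$ be any estimator, and let $\hat A=X_\ell$ be computed from $y=\hat W^\top\omega(A_T)$. For every $x>0$, with probability at least $1-e^{-x}$,
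\begin{align*}
\norm{\hat A-A_{T+1}}_F^2\le{}&C\inf_{A\in\cA_s,\ \norm{A}_F\le\Gamma}\Big\{\norm{A-A_{T+1}}_F^2+\frac{L^3}{d}\norm{\omega(A-A_{T+1})}_2^2\Big\}\\
&+C\sigma^2\,\frac{sL^9+xL^3}{d}+\frac{CL^3}{d}\norm{(\hat W-W_0)^\top\omega(A_T)}_2^2+C4^{-\ell}\Gamma^2 .
\end{align*}
\end{theorem}

The loss is on the adjacency matrix itself, and no restricted eigenvalue appears. When $\hat W=W_0$, the input is $\omega(A_{T+1})-N_{T+1}$, and the same proof covers the usual problem of estimating a matrix from noisy features. For that problem, the number of features and the rate are both optimal up to powers of $L$.

\begin{theorem}\label{thm:lower}
Let $\cM$ be either $\cA_s$ with $s\le n^2$, or the set of matrices of rank at most $r$ and degrees at most $k$, with $r,k\le n$ and $s=rk$. Let $\omega$ be any map with $d$ linear features.
\begin{enumerate}
\item If $\omega$ is injective on $\cM$, then $d\ge s$.
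\item Suppose that $\norm{\Omega_j}_F\le n$ for all $j$, that $\Gamma^2\ge\sigma^2s/d$, and that $y\sim\mathcal N(\omega(A),\sigma^2\Id)$. Then every estimator satisfies
\[
\sup_{A\in\cM,\ \norm{A}_F\le\Gamma}\E\norm{\hat A(y)-A}_F^2\ge c\,\frac{\sigma^2s}{d}.
\]
\end{enumerate}
\end{theorem}

A better choice of features does not suffice if the mixed penalty is kept. The next statement adapts the argument of \cite{Oymak} to an arbitrary fixed map.

\begin{theorem}\label{thm:penalty}
Let $\omega$ be any map with $d<\frac12\lfloor\min(s,n)/2\rfloor^2$ linear features. There exist $A\in\cA_s$ and $A'\in\R^{n\times n}$ with
\[
\omega(A')=\omega(A),\qquad\norm{A'}_1<\norm{A}_1,\qquad\norm{A'}_*<\norm{A}_*.
\]
If instead $rk\le n$ and $d<\min(rk^2,rn)$, such a pair exists with $A$ of rank $r$ and degrees at most $k$.
\end{theorem}

For this $A$, no choice of $\tau,\gamma>0$ makes it a minimizer of $\tau\norm{X}_*+\gamma\norm{X}_1$ among the real matrices with the same features.

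\section{Algorithm and Discussion}

\subsection{A coarse-to-fine decoder}

Each round halves a bound $\delta$ on the error. It calls three routines, which are defined in the appendix together with the constants $C_1$ and $C_3$.

\begin{algorithm}[tbh]
\caption{Decoding heavy-tailed features}\label{alg}
\begin{algorithmic}
\STATE Set $X_0=0$.
\FOR{$\ell=0,1,2,\dots$}
\STATE Set $\delta=2^{-\ell}\Gamma$, \ $\beta=C_1\sqrt L\,\delta$, \ $\eta=\delta/(4C_3L)$.
\STATE Compute $B=\textsc{Compress}(X_\ell,\delta)$.
\STATE Compute $Y=\textsc{Read}(y,B)$.
\STATE Compute $X=\textsc{Complete}(B,Y,\beta,\eta)$.
\STATE If this succeeds and $\norm{X-X_\ell}_F\le2\delta$, set $X_{\ell+1}=X$. Otherwise set $X_{\ell+1}=X_\ell$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textsc{Compress} replaces the estimate by a nearby matrix $B$ described by $O(sL)$ numbers. The residual $A-B$ then lies in a fixed small family, which is why the same features can be used in every round.

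\textsc{Read} applies sparse recovery to $w\circ(A-B)$. The weights make this matrix compressible even when $A-B$ has far more than $d$ entries of equal size. Apart from a few exceptions, we learn each $A_e$ to within $\theta/w_e$, where $\theta$ is about $\delta/\sqrt s$.

\textsc{Complete} uses these readings to guess the degree of each row and column. Rows of degree above $k$ have rank at most $s/k$, and a trace-norm constraint determines them accurately on every set of positions of degree $O(k)$. Thresholding with the guessed degrees converts this into a Frobenius bound. Some guesses are wrong, so the convex program is allowed to discard rows at a price.

\subsection{Discussion}

\begin{enumerate}
\item {\it Role of the design.} The weights spread a fixed measurement energy unevenly over the entries. There is thus no conflict with the hardness of submatrix detection under equal precision \cite{MaWu}. We make no claim about plain Gaussian features.
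\item {\it The dynamics.} That \eqref{eq:var} holds for the chosen features is a modeling assumption. Theorem~\ref{thm:oracle} converts any forecast of the features into a forecast of the graph. It does not bound the error of $\hat W$.
\item {\it Signs.} The upper bounds apply to all real weights, and in particular to non-negative ones. The examples in Theorem~\ref{thm:penalty} have signed weights, so that theorem does not cover a penalty combined with a positivity constraint.
\item {\it Logarithms.} We have not optimized the exponent $10$, and we make no claim of practical efficiency. Whether $O(s\log n)$ features allow polynomial-time recovery is left open.
\end{enumerate}

\appendix
\section{Proofs of the main results}

Fix $s$ and let $\cK=\{k\in\cD:k\le s\}$. For $A\in\cA_s$, let $I_k^*$ be the set of rows of degree larger than $k$. We use the following facts, and their analogues for columns.
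\begin{itemize}
\item We have $\rank A_{I_k^*}\le s/k$, and all degrees are at most $\min(s,n)\le2\max\cK$.
\item At most $s$ rows are non-zero, since a row that vanishes on a basis of columns is zero.
\item We have $A_I\in\cA_s$ for every $I$, since independent columns of $A_I$ are independent in $A$.
\end{itemize}
Put $\Phi(X)=(\inr{\Xi_j,X}/\sqrt d)_{j\le d}$, so that $\omega(X)=\sqrt d\,\Phi(w\circ X)/\bar w$. Put also
\[
\Lambda_h=\{e:w_e\ge h\},\qquad X^{[\lambda]}=X(X^\top X+\lambda\Id)^{-1}X^\top X .
\]

We need three deterministic families. Let $\cB$ be the set of sums of one matrix with at most $2s$ non-zero entries and at most $2L$ further terms. Each further term, or its transpose, has the form
\begin{equation}\label{eq:skeleton}
RV(V^\top DV)^{-1}V^\top,\qquad\norm{R}_0+\norm{V}_0+\norm{D}_0\le700s,
\end{equation}
where $R$ and $D$ are $n\times n$, and $V$ has $n$ rows and at most $n$ columns. Note that $0\in\cB$. Let
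\[
\cF=\big\{((B_I)^{[\lambda]}-A)_J:\ A\in\cA_s,\ B\in\cB,\ \lambda>0,\ J\subset I,\ |I|\le s\big\}.
\]
Given an integer $p\ge sL$, let $\cG$ consist of the following sets of positions and their transposes.
\begin{itemize}
\item[(G1)] The sets $\{e:|R_e|>\tau\}$, with $R\in\cA_s-\cB$ and $\tau\ge0$.
\item[(G2)] The sets $\{(i,j):|F_{ij}+P_{ij}|>\tau(1+\alpha_i+\alpha'_j)^{1/2}+\tau'\}$. Here $F\in\cF$ and $\tau,\tau'\ge0$. The vectors $\alpha,\alpha'$ have non-negative integer entries, and each has sum at most $p$. With $\mu=\min(\alpha_i,\alpha'_j)$,
\begin{equation}\label{eq:P}
P_{ij}=\frac1\mu\sum_{l\le\mu}x_{il}x'_{jl}\ \text{ if }\mu\ge L,\qquad P_{ij}=0\ \text{ otherwise},
\end{equation}
for arbitrary real numbers $x_{il}$ $(l\le\alpha_i)$ and $x'_{jl}$ $(l\le\alpha'_j)$.
\end{itemize}

The randomness of the features enters only through the next statement, which is proved in Section~\ref{sec:conc}.

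\begin{proposition}\label{prop:design}
There is an absolute integer $C_0\ge3$ with the following property. Let $p\ge sL$, $m=2C_0pL$, $M=2Lm$, $0<\eps\le1/6$ and $d\ge CM\eps^{-2}\log(n/\eps)$. With probability at least $1-n^{-2}$, we have $\bar w^2\le18L$,
\begin{equation}\label{eq:sample}
\frac{|G|}{2h^2}-m\le|G\cap\Lambda_h|\le\frac{2|G|}{h^2}+m\qquad\text{for all }G\in\cG,\ h\in\cD,
\end{equation}
and
\begin{equation}\label{eq:rip}
|\inr{\Phi X,\Phi X'}-\inr{X,X'}|\le\eps\norm{X}_F\norm{X'}_F\qquad\text{for all }X,X'\in\cX,
\end{equation}
where $\cX=\{w\circ R+Z:\ R\in\cA_s-\cB,\ \norm{Z}_0\le M\}$.
\end{proposition}

Through Section~\ref{sec:pfmain} we assume these conclusions and fix $A\in\cA_s$. The values of $p$ and $\eps$ are chosen in that section. No constant before it depends on them.

\subsection{Selecting rows of low rank}

The first tool is a version of the coherence-reducing reweighting of \cite{CLMMPS}, for the ridge leverage scores used in \cite{CMM}. The number $\pi_i$ is the price of leaving out row $i$.

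\begin{lemma}\label{lem:select}
Given $X$, $k\in\cK$, $\delta,b>0$ and prices $\pi_i\ge0$, put $r=s/k$ and $\lambda=\delta^2/r$. In time polynomial in $n$ and $\log(2+\norm{X}_F^2/\lambda)$, one can compute a set $I$ of at most $s$ rows with the following property. If $\norm{X-A}_F\le\delta$ and $\sum_{i\notin I_k^*}\pi_i\le b$, then
\begin{enumerate}
\item[(i)] $\sum_{i\notin I}\pi_i\le7b$;
\item[(ii)] $X_I$ is within Frobenius distance $\sqrt{12}\,\delta$ of a matrix of rank at most $12r$;
\item[(iii)] $\norm{(A-(X_I)^{[\lambda]})_{I\cap I_k^*}}_*\le32\,\delta\sqrt r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x_i^\top$ be the rows of $X$ and let $u_i=r\pi_i/b+1/n$. For weights $z_i$, initially equal to $1$, define
\[
K=\sum_iz_ix_ix_i^\top,\qquad l_i=z_ix_i^\top(K+\lambda\Id)^{-1}x_i .
\]
While some $i$ has $l_i>2u_i$, halve $z_i$. A halving requires $z_i\norm{x_i}_2^2/\lambda>2/n$, which bounds the running time. It divides $l_i$ by at most $2$ and does not decrease the other scores. At the end, therefore, $l_i\le2u_i$ for all $i$, and $l_i>u_i$ whenever $z_i<1$. Let $I$ be the set of rows that have $z_i=1$ and are among the $s$ rows of highest price.

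The function $f(K)=\tr K(K+\lambda\Id)^{-1}$ is increasing in the semidefinite order. Write $I^*=I_k^*$ and $K^*=\sum_{i\in I^*}z_ix_ix_i^\top\preceq K$. Since $X_{I^*}$ is within $\delta$ of a matrix of rank at most $r$,
\[
\sum_{i\in I^*}l_i=\tr K^*(K+\lambda\Id)^{-1}\le f(K^*)\le f(X_{I^*}^\top X_{I^*})\le r+\delta^2/\lambda=2r.
\]
Also $\sum_{i\notin I^*}l_i\le2(r+1)\le4r$. Hence $f(K)=\sum_il_i\le6r$, and the rows with $z_i<1$ have total price at most $6b$. The rows outside the $s$ most expensive ones have total price at most $b$, because $|I^*|\le s$. This proves (i).

As $X_I^\top X_I\preceq K$, the singular values $\sigma_j$ of $X_I$ satisfy $\sum_j\sigma_j^2/(\sigma_j^2+\lambda)\le6r$. At most $12r$ of them have $\sigma_j^2\ge\lambda$, and the squares of the others sum to at most $12r\lambda=12\delta^2$. This proves (ii).

The matrix $(X_I)^{[\lambda]}$ has the same singular vectors as $X_I$, with singular values $\sigma_j^3/(\sigma_j^2+\lambda)$. Its distance to $X_I$ is at most $\sqrt{6r\lambda}=\sqrt6\,\delta$. Split it as $X'+X''$ according to whether $\sigma_j^2\ge\lambda$. Then $\rank X'\le12r$, $\norm{X''}_F\le\sqrt{12}\,\delta$ and $\norm{X''}_*\le6r\sqrt\lambda=6\delta\sqrt r$. The matrix $(A-X')_{I\cap I^*}$ has rank at most $13r$ and Frobenius norm at most $(1+\sqrt6+\sqrt{12})\delta\le7\delta$. Since $7\sqrt{13}+6<32$, (iii) follows.
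\end{proof}

\subsection{The routine \textsc{Compress}}

We use the dual set spectral-Frobenius sparsification lemma of \cite{BDM}, in the following form. Let $U\in\R^{n\times r}$ have orthonormal columns, and let $N$ have $n$ rows. A deterministic polynomial-time algorithm finds a diagonal $D\succeq0$ with
\[
\norm{D}_0\le4r,\qquad U^\top DU\succeq\tfrac14\Id,\qquad\norm{D^{1/2}N}_F\le\norm{N}_F .
\]
(If $4r\ge n$, take $D=\Id$.) Given $Z$, apply this to $N=Z-UU^\top Z$. With $\dagger$ denoting the pseudo-inverse, we get
\begin{equation}\label{eq:bdm}
\norm{Z-U(U^\top DU)^{-1}U^\top DZ}_F=\norm{N-U(D^{1/2}U)^\dagger D^{1/2}N}_F\le3\norm{N}_F.
\end{equation}
The left side is unchanged if $U$ is replaced by another basis of its range.

\begin{lemma}\label{lem:compress}
The routine $\textsc{Compress}(X,\delta)$ described below returns $B\in\cB$. If $\norm{X-A}_F\le\delta$, then $\norm{B-A}_F\le C_1\sqrt L\,\delta$.
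\end{lemma}

\begin{proof}
First restrict $X$ to its $s$ rows and $s$ columns of largest norm. Each restriction removes a part of norm at most $\delta$, so now $\norm{X-A}_F\le3\delta$.

For $k\in\cK$, let $\pi_i$ be the sum of the squares of the entries of row $i$ of $X$ beyond its $k$ largest. Then $\sum_{i\notin I_k^*}\pi_i\le9\delta^2$. Let $I_k$ be given by Lemma~\ref{lem:select}, with accuracy $3\delta$ and $b=9\delta^2$. Let $k_i$ be the largest $k$ with $i\in I_k$, or $0$ if there is none. Define $k'_j$ for columns in the same way.

Let $X^\circ$ keep the entries of $X$ that are among the $\max(2k_i,1)$ largest in their row and the $\max(2k'_j,1)$ largest in their column. Consider the rows with a given value $k$ of $\max(2k_i,1)$. If $k\in\cK$, they lie outside $I_k$, so the row rule removes squared norm at most $63\delta^2$ from them. If $k\notin\cK$, then $k$ bounds all degrees of $A$, and it removes at most $9\delta^2$. The same holds for columns, so $\norm{X-X^\circ}_F^2\le CL\delta^2$.

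At most $2s$ non-zero entries of $X^\circ$ have $k_i=0$ or $k'_j=0$. Copy them to $B$. The remaining positions form at most $2L$ disjoint rectangles,
\begin{equation}\label{eq:rect}
\{k_i=k\}\times\{1\le k'_j\le k\}\quad\text{and}\quad\{1\le k_i<k\}\times\{k'_j=k\},\qquad k\in\cK .
\end{equation}
Let $Z$ be the restriction of $X^\circ$ to one of them. Its degrees are at most $2k$. Let $\Delta_Z$ be its distance to the matrices of rank at most $12s/k$. By Lemma~\ref{lem:select}(ii), $\Delta_Z$ is at most $C\delta$ plus the norm of $X-X^\circ$ on the rectangle. Hence $\sum_Z\Delta_Z^2\le CL\delta^2$.

Apply \eqref{eq:bdm} to $Z$ and its $\min(n,\lfloor12s/k\rfloor)$ leading left singular vectors. This gives at most $48s/k$ rows of $Z$ whose span approximates $Z$ within $3\Delta_Z$. Choose a basis among these rows, and let it form the columns of $V$. Now apply \eqref{eq:bdm} to $Z^\top$ and the range of $V$. This gives $D$ with $\norm{D}_0\le192s/k$ and
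\[
\norm{Z-(ZD)V(V^\top DV)^{-1}V^\top}_F\le9\Delta_Z .
\]
(The approximant is $0$ if $V$ is empty.) Since $\norm{V}_0\le96s$ and $\norm{ZD}_0\le384s$, the approximant has the form \eqref{eq:skeleton}. It is supported in the same rectangle as $Z$. Add all these approximants to $B$. Then $\norm{B-X^\circ}_F^2\le81\sum_Z\Delta_Z^2\le CL\delta^2$.
\end{proof}

\subsection{The routine \textsc{Read}}

This step is iterative hard thresholding \cite{BD}, stopped before the last thresholding. Let $H$ keep the $M$ largest entries of a matrix, and let $\Phi^*$ be the adjoint of $\Phi$. Put $\tilde y=\bar w(y-\omega(B))/\sqrt d$, $Z_0=0$ and
\[
Z_{l+1}=H(Z_l)+\Phi^*\big(\tilde y-\Phi H(Z_l)\big).
\]
After $l=\lceil\log_2(2n/\eps)\rceil$ steps, return $Y$ with $Y_e=B_e+(Z_l)_e/w_e$. We measure the noise by
\[
\nu=\frac{\bar w}{\sqrt d}\norm{\Phi^*(y-\omega(A))}_{(M)}.
\]

\begin{lemma}\label{lem:read}
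If $B\in\cB$ and $\norm{B-A}_F\le\beta$, then $\norm{w\circ(Y-A)}_{(m)}\le C_2\eps\sqrt L\,\beta+2\nu$.
\end{lemma}

\begin{proof}
Let $R=A-B$ and $v=w\circ R$. For $\tau>0$, apply \eqref{eq:sample} to sets of type (G1):
\[
\#\{e:|v_e|>\tau\}\le\sum_{h\in\cD}\#\{e\in\Lambda_h:|R_e|>\tau/h\}\le Lm+2\sum_e\ \sum_{h\in\cD:\,h|R_e|>\tau}h^{-2}\le Lm+\frac{8\beta^2}{3\tau^2}.
\]
For $j>M=2Lm$, the square of the $j$th largest entry of $v$ is therefore at most $16\beta^2/(3j)$. Summing over $j\le n^2$ gives $\Delta:=\norm{v-H(v)}_F\le C\sqrt L\,\beta$.

Let $a_l=\norm{Z_l-v}_{(M)}$. Let $S$ and $S^*$ be the sets of positions kept by $H$ in $Z_l$ and in $v$. Then
\[
\norm{v|_{S^*\setminus S}}_F\le\norm{Z_l|_{S^*\setminus S}}_F+a_l\le\norm{Z_l|_{S\setminus S^*}}_F+a_l\le\Delta+2a_l,
\]
and so $\norm{v-H(Z_l)}_F\le2\Delta+3a_l$. Moreover
\[
Z_{l+1}-v=(\Phi^*\Phi-\Id)(v-H(Z_l))+\frac{\bar w}{\sqrt d}\Phi^*(y-\omega(A)).
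\]
The family $\cX$ contains $v-H(Z_l)$ and all matrices with at most $M$ non-zero entries. Testing against the latter, \eqref{eq:rip} gives
\[
a_{l+1}\le\eps(2\Delta+3a_l)+\nu\le a_l/2+2\eps\Delta+\nu .
\]
Since $a_0\le2n\beta$, the final iterate has $a_l\le\eps\beta+4\eps\Delta+2\nu$. It remains to note that $w\circ(Y-A)=Z_l-v$ and $m\le M$.
\end{proof}

\subsection{The routine \textsc{Complete}}

For $\theta>0$, let $\rho(X)=(\sum_e\min(X_e^2,\theta^2))^{1/2}$. This function satisfies the triangle inequality. For every real $x$,
\begin{equation}\label{eq:layer}
\min(x^2,\theta^2)\le16\theta^2\sum_{h\in\cD}h^{-2}\,\mathbf 1\{|x|>2\theta/h\}+4\theta^2/n^2,
\end{equation}
as one sees by considering the least $h$ with $|x|>2\theta/h$, if there is one.

The next lemma is the central estimate. It says that a matrix which is small on the sampled positions is small on \emph{every} set of low degree. The ambient dimension enters only through $L$.

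\begin{lemma}\label{lem:key}
Let $Z=F+Q$, with $F\in\cF$, $\norm{Q}_*\le q$ and $q>0$. Suppose that $w_e|Z_e|>\theta$ for at most $m$ positions. Let $S$ be a set of positions contained in $s$ rows, with at most $k$ positions in each row and column. Then
\[
\rho(Z|_S)^2\le CL\Big(m\theta^2+\frac{kq^2}{p}\Big).
\]
\end{lemma}

\begin{proof}
By the SVD, $Q_{ij}=\inr{u_i,v_j}$ with $\sum_i\norm{u_i}_2^2\le q$ and $\sum_j\norm{v_j}_2^2\le q$. We use a random projection in which each vector keeps a number of coordinates proportional to its squared length. Put
\[
\alpha_i=\lfloor p\norm{u_i}_2^2/q\rfloor,\qquad\alpha'_j=\lfloor p\norm{v_j}_2^2/q\rfloor .
\]
Let $g_1,g_2,\dots$ be independent standard Gaussian vectors. Define $P$ by \eqref{eq:P}, with $x_{il}=\inr{g_l,u_i}$ and $x'_{jl}=\inr{g_l,v_j}$. The products $x_{il}x'_{jl}$ have mean $Q_{ij}$ and sub-exponential norm at most $C\norm{u_i}_2\norm{v_j}_2$. By Bernstein's inequality \cite{Ver} and a union bound, some realization satisfies
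\[
|P_{ij}-Q_{ij}|^2\le C\norm{u_i}_2^2\norm{v_j}_2^2\,\frac{L}{1+\min(\alpha_i,\alpha'_j)}
\]
for all pairs with $\min(\alpha_i,\alpha'_j)\ge L$. For the other pairs $P_{ij}=0$, and the same bound follows from Cauchy-Schwarz. As $\norm{u_i}_2^2\norm{v_j}_2^2\le(q/p)^2(1+\alpha_i)(1+\alpha'_j)$, we obtain
\[
|P_{ij}-Q_{ij}|\le\tau_{ij}:=C\sqrt L\,\frac qp\,(1+\alpha_i+\alpha'_j)^{1/2}.
\]
Since $|S|\le ks\le kp$, we have $\sum_{e\in S}\tau_e^2\le CLkq^2/p$.

Let $Z'_e=(|F_e+P_e|-\tau_e)_+$, so that $Z'_e\le|Z_e|\le Z'_e+2\tau_e$. The set $G_h=\{e:Z'_e>2\theta/h\}$ is of type (G2). Every $e\in G_h\cap\Lambda_h$ has $w_e|Z_e|>\theta$, so $|G_h\cap\Lambda_h|\le m$. By \eqref{eq:sample}, $|G_h|\le4mh^2$. Then \eqref{eq:layer} gives $\rho(Z')^2\le64Lm\theta^2+4\theta^2$, and the triangle inequality finishes the proof.
\end{proof}

We now define $\textsc{Complete}(B,Y,\beta,\eta)$. Put $\theta=5\eta/\sqrt m$.

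\begin{enumerate}
\item For $h\in\cD$ and $k\in\cK$, compute
\[
c_i(h)=\#\{j:w_{ij}\ge h,\ |Y_{ij}|>\theta/h\},\qquad\pi_i^k=\sum_{h\in\cD}\big(c_i(h)-2k/h^2\big)_+ .
\]
\item For each $k\in\cK$, apply Lemma~\ref{lem:select} to $B$, with accuracy $\beta$, prices $\pi^k$ and $b=2Lm$. Let $I$ be the output and $\tilde B=(B_I)^{[\lambda]}$. Consider the following convex constraints on $Q\in\R^{n\times n}$ and on $a\in[0,1]^n$ supported in $I$:
\begin{equation}\label{eq:program}
\sum_i\pi_i^k(1-a_i)\le16Lm,\quad\norm{Q}_*\le32\beta\sqrt{s/k},\quad\big\|w\circ\big(Q+\diag(a)(\tilde B-Y)\big)\big\|_{(m)}\le\eta .
\end{equation}
By the ellipsoid method, either find a pair that satisfies them with the right sides doubled, or conclude that they are infeasible and report failure. Let $J_k=\{i:a_i\ge1/2\}$. Let $E^k$ have rows $\tilde B_i+Q_i/a_i$ for $i\in J_k$, and zero rows elsewhere.
\item Let $k_i$ be the largest $k$ with $i\in J_k$, or $0$ if there is none. Repeat all this for columns, obtaining labels $k'_j$ and matrices $\bar E^k$. Set $E_{ij}=E^{k_i}_{ij}$ if $k_i\ge k'_j\ge1$, set $E_{ij}=\bar E^{k'_j}_{ij}$ if $k'_j>k_i\ge1$, and set $E_{ij}=0$ otherwise.
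\item Let $\cS$ be the family of sets with at most $8k_i$ positions in each row $i$ and at most $8k'_j$ in each column $j$. Find $\hat S\in\cS$ that maximizes $\rho(E|_{\hat S})$. This is a maximum-weight bipartite matching problem with capacities.
\item Return $X$, where $X_e$ is the point of $[Y_e-\theta,Y_e+\theta]$ nearest to $(E|_{\hat S})_e$.
\end{enumerate}

\begin{lemma}\label{lem:complete}
Suppose that $B\in\cB$, $\norm{B-A}_F\le\beta$ and $\norm{w\circ(Y-A)}_{(m)}\le\eta$. Then the routine succeeds, and
\[
\norm{X-A}_F\le C_3L\big(\eta+\beta\sqrt{s/p}\big).
\]
\end{lemma}

\begin{proof}
Call $e$ \emph{bad} if $w_e|Y_e-A_e|>\theta$. There are at most $m$ bad positions, and every other position of $\Lambda_h$ has $|Y_e-A_e|\le\theta/h$. We argue for rows, the case of columns being symmetric.

\smallskip\noindent\emph{Step 1: rows of low degree are cheap.} Fix $k$ and $h$. Let $J$ be the set of rows $i\notin I_k^*$ with $c_i(h)>2k/h^2$. The support $G$ of $A_J$ is of type (G1), and $|G|\le k|J|$. A position counted by $c_i(h)$, $i\in J$, is bad or lies in $G\cap\Lambda_h$. So \eqref{eq:sample} gives $\sum_{i\in J}c_i(h)\le2k|J|/h^2+2m$. Summing over $h$,
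\begin{equation}\label{eq:cheap}
\sum_{i\notin I_k^*}\pi_i^k\le2Lm .
\end{equation}

\smallskip\noindent\emph{Step 2: cheap rows are nearly sparse.} Let $t_i^k$ be the sum of $\min(A_{ij}^2,\theta^2)$ over the entries of row $i$ beyond its $4k$ largest. We claim that, for every set $J$ of rows,
\begin{equation}\label{eq:tail}
\sum_{i\in J}t_i^k\le C\theta^2\Big(\sum_{i\in J}\pi_i^k+Lm\Big).
\end{equation}
Let $n_i(h)=\#\{j:|A_{ij}|>2\theta/h\}$ and $J'=\{i\in J:n_i(h)>4k\}$. The set $G=\{e:|(A_{J'})_e|>2\theta/h\}$ is of type (G1). Every position of $G\cap\Lambda_h$ is bad or is counted by some $c_i(h)$ with $i\in J'$. By \eqref{eq:sample}, $\sum_{i\in J'}n_i(h)/(2h^2)\le\sum_{i\in J'}c_i(h)+2m$. Subtracting $2k|J'|/h^2$ gives
\[
\sum_{i\in J}\frac{(n_i(h)-4k)_+}{2h^2}\le\sum_{i\in J}\big(c_i(h)-2k/h^2\big)_++2m .
\]
Exactly $(n_i(h)-4k)_+$ of the entries beyond the $4k$ largest exceed $2\theta/h$ in absolute value. Summing over $h$ and using \eqref{eq:layer} proves \eqref{eq:tail}.

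\smallskip\noindent\emph{Step 3: the program is feasible.} By \eqref{eq:cheap}, the conclusions of Lemma~\ref{lem:select} hold. Let $a$ be the indicator of $I\cap I_k^*$ and let $Q=(A-\tilde B)_{I\cap I_k^*}$. The first constraint in \eqref{eq:program} follows from (i) and \eqref{eq:cheap}, and the second is (iii). The third holds because $Q+\diag(a)(\tilde B-Y)=(A-Y)_{I\cap I_k^*}$.

\smallskip\noindent\emph{Step 4: $E$ is accurate on every set of $\cS$.} For the pair actually found, the doubled constraints give
\[
\sum_{i\notin J_k}\pi_i^k\le64Lm,\qquad\norm{w\circ(E^k-Y_{J_k})}_{(m)}\le4\eta .
\]
Thus $Z=E^k-A_{J_k}$ has $\norm{w\circ Z}_{(m)}\le5\eta$, so $w_e|Z_e|>\theta$ for at most $m$ positions. Also $Z$ is the sum of $(\tilde B-A)_{J_k}\in\cF$ and a matrix of trace norm at most $128\beta\sqrt{s/k}$.

Let $S\in\cS$, and split it along the rectangles \eqref{eq:rect} defined by the present labels. The part with $k_i=k\ge k'_j$ lies in the at most $s$ rows of $J_k$. It has at most $8k$ positions in each row and column, and $E-A=Z$ on it. By Lemma~\ref{lem:key}, it contributes at most $CL(\eta^2+\beta^2s/p)$ to $\rho((E-A)|_S)^2$. Summing over the at most $2L$ parts,
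\begin{equation}\label{eq:onS}
\rho((E-A)|_S)\le\gamma:=CL\big(\eta+\beta\sqrt{s/p}\big)\qquad\text{for all }S\in\cS .
\end{equation}

\smallskip\noindent\emph{Step 5: some set of $\cS$ carries most of $A$.} Let $S^*\in\cS$ consist of the positions that are among the $8k_i$ largest of their row of $A$ and the $8k'_j$ largest of their column. We bound the contribution to $\rho(A)^2$ of the entries removed by the row rule. Rows with $k_i=k$ and $2k\in\cK$ lie outside $J_{2k}$. By \eqref{eq:tail} at level $2k$, they contribute at most $CLm\theta^2$. Rows with $k_i=\max\cK$ contribute nothing. Rows with $k_i=0$ lie outside $J_1$, so their entries beyond the four largest contribute at most $CLm\theta^2$. Their four largest entries contribute at most $4s\theta^2$, as $A$ has at most $s$ non-zero rows. Summing over levels, and over rows and columns, gives $\rho(A-A|_{S^*})^2\le CL^2\eta^2$. After enlarging the constant in $\gamma$, we have $\rho(A-A|_{S^*})\le\gamma$.

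\smallskip\noindent\emph{Step 6: conclusion.} By \eqref{eq:onS} and the optimality of $\hat S$,
\[
\rho(A|_{S^*\setminus\hat S})\le\gamma+\rho(E|_{S^*\setminus\hat S})\le\gamma+\rho(E|_{\hat S\setminus S^*})\le2\gamma+\rho(A|_{\hat S\setminus S^*})\le3\gamma .
\]
Hence $\rho(E|_{\hat S}-A)\le5\gamma$. If $e$ is not bad, then $A_e\in[Y_e-\theta,Y_e+\theta]$, so $|X_e-A_e|\le\min(|(E|_{\hat S}-A)_e|,2\theta)$. If $e$ is bad, then $|X_e-A_e|\le|Y_e-A_e|+\theta$. Altogether, $\norm{X-A}_F\le10\gamma+\eta+\theta\sqrt m=10\gamma+6\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}

We may assume $C_1,C_2,C_3\ge1$. Choose
\[
p=\lceil16C_1^2C_3^2\rceil\,sL^3,\qquad\eps=(8C_1C_2C_3L^2)^{-1}.
\]
Then $M\le CsL^5$, and Proposition~\ref{prop:design} applies when $d\ge CsL^{10}$.

Consider a round with $\delta=2^{-\ell}\Gamma\ge16C_3L\nu$ and $\norm{X_\ell-A}_F\le\delta$. Lemma~\ref{lem:compress} gives $\norm{B-A}_F\le\beta$. Lemma~\ref{lem:read} gives $\norm{w\circ(Y-A)}_{(m)}\le\eta/2+2\nu\le\eta$. Lemma~\ref{lem:complete} then gives $\norm{X-A}_F\le\delta/4+\delta/4$. So $X$ is accepted, and $\norm{X_{\ell+1}-A}_F\le\delta/2$.

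By induction, $\norm{X_\ell-A}_F\le2^{-\ell}\Gamma$ up to and including the first index $\ell^*$, if any, with $2^{-\ell^*}\Gamma<16C_3L\nu$. The acceptance rule limits the total later movement to $4\cdot2^{-\ell^*}\Gamma$. Since $\bar w^2\le18L$, we obtain for all $\ell$
\begin{equation}\label{eq:strong}
\norm{X_\ell-A}_F\le2^{-\ell}\Gamma+80C_3L\nu\le2^{-\ell}\Gamma+\frac{CL^{3/2}}{\sqrt d}\norm{\Phi^*(y-\omega(A))}_{(M)}.
\end{equation}
By \eqref{eq:rip}, $\norm{\Phi Z}_2\le2\norm{Z}_F$ whenever $\norm{Z}_0\le M$. By duality,
\begin{equation}\label{eq:adj}
\norm{\Phi^*\zeta}_{(M)}\le2\norm{\zeta}_2\qquad\text{for all }\zeta\in\R^d,
\end{equation}
and \eqref{eq:main} follows.

Each round makes $O(L)$ calls to Lemma~\ref{lem:select}, to the algorithm of \cite{BDM} and to a convex feasibility problem with a factor $2$ of slack. It also runs $O(L)$ thresholding steps and solves one matching problem. For every input we have $\norm{X_\ell}_F\le4\Gamma$ and $\norm{B}_F\le10\norm{X_\ell}_F$, and $\norm{Y}_F\le n^{CL}(\Gamma+\norm{y}_2)$. The logarithms of all ratios of scales are therefore polynomially bounded, which gives the running time. \hfill$\square$

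\subsection{Proof of Theorem~\ref{thm:oracle}}

Inequality \eqref{eq:strong} holds for all admissible $A$ at once, and
\[
y-\omega(A)=\omega(A_{T+1}-A)+(\hat W-W_0)^\top\omega(A_T)-N_{T+1}.
\]
We bound the first two terms by \eqref{eq:adj}. For the third, take a $1/2$-net of the unit sphere in each coordinate subspace of dimension $\min(M,n^2)$. This gives at most $(5n^2)^M$ matrices $Z$, each with $\norm{\Phi Z}_2\le2$, such that $\norm{\Phi^*N_{T+1}}_{(M)}\le2\max_Z\inr{N_{T+1},\Phi Z}$. By Assumption~\ref{ass} and a union bound,
\[
\norm{\Phi^*N_{T+1}}_{(M)}^2\le C\sigma^2(ML+x)\le C\sigma^2(sL^6+x)
\]
with probability at least $1-e^{-x}$. Insert these bounds in \eqref{eq:strong}, add $\norm{A-A_{T+1}}_F$, square, and take the infimum over $A$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

The class $\cM$ contains all matrices supported on some set $S$ of $s$ positions. For $\cA_s$ any such set will do. For rank $r$ and degree $k$, take $S=\{(i,i+j\bmod n):1\le i\le r,\ 0\le j<k\}$. The first claim follows by counting dimensions.

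For the second, let $v_e=\sum_j(\Omega_j)_e^2$, so that $\sum_ev_e\le dn^2$. The class $\cM$ is invariant under permutations of rows and of columns. By averaging over them we may assume $\sum_{e\in S}v_e\le sd$, so at least half of the positions of $S$ have $v_e\le2d$. Consider the matrices with entries $\pm\sigma/\sqrt d$ on $S$ and zero elsewhere. Their norm is at most $\Gamma$. Changing the sign at a position with $v_e\le2d$ gives two laws of $y$ with Kullback-Leibler divergence at most $4$. Under uniform independent signs, every estimator therefore gets that sign wrong with probability at least $c$, even if it is told the other signs. Each such position contributes at least $c\sigma^2/d$ to the average risk. This is Assouad's argument \cite{Tsy}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:penalty}}

Let $A^\circ\ne0$ be supported in the upper left $n'\times n'$ corner. Let $\Pi$ be the orthogonal projection onto the span of the restrictions of the $\Omega_j$ to this corner. Obtain $A$ from $A^\circ$ by independent uniform signed permutations of the first $n'$ rows and the first $n'$ columns. This preserves the rank, the maximum degree, the basis size and the three norms. The entries of $A$ in the corner are centered and uncorrelated, with equal variances. So $\E\norm{\Pi A}_F^2\le d\norm{A^\circ}_F^2/n'^2$.

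Fix a realization that satisfies this bound, and let $A'=\Pi A$. Then $\omega(A')=\omega(A)$, and
\[
\norm{A'}_1\le n'\norm{A'}_F\le\sqrt d\,\norm{A^\circ}_F,\qquad\norm{A'}_*\le\sqrt{n'}\norm{A'}_F\le\sqrt{d/n'}\,\norm{A^\circ}_F .
\]
Both norms are smaller than those of $A$ as soon as
\begin{equation}\label{eq:ratio}
d<\min\{\norm{A^\circ}_1^2,\ n'\norm{A^\circ}_*^2\}\big/\norm{A^\circ}_F^2 .
\end{equation}

For the first claim, let $h=\lfloor\min(s,n)/2\rfloor$ and $n'=2h$. Let $A^\circ$ have two diagonal blocks of size $h$, the first with all entries $1/h$ and the second equal to $\Id/\sqrt h$. Then $s(A^\circ)=2h$, $\norm{A^\circ}_F^2=2$, $\norm{A^\circ}_1\ge h$ and $\norm{A^\circ}_*\ge\sqrt h$. The right side of \eqref{eq:ratio} is at least $h^2/2$. For the second claim, take $n'=n$ and $r$ disjoint all-ones blocks of size $k$. The right side is then $\min(rk^2,rn)$. \hfill$\square$

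\subsection{Concentration inequalities for the design}\label{sec:conc}

It remains to prove Proposition~\ref{prop:design}. We count sign patterns, as was done for low-rank matrices in \cite{SAJ}. We use Warren's bound in the form that allows zero signs \cite{Warren,PR}: $N\ge1$ real polynomials of degree at most $\Delta\ge1$ in $v$ variables take at most $(CN\Delta)^v$ sign vectors in $\{-,0,+\}^N$.

\paragraph*{Parametrizations.} A \emph{chart} is a set $\{U(z)/q(z):q(z)\ne0\}$, where $q$ and the entries of the matrix $U$ are polynomials. Call a family \emph{$v$-simple} if it is covered by $n^{O(v)}$ charts with $O(v)$ variables and degree $n^{O(1)}$. All implied constants below are absolute.

The family $\cA_s$ is $s$-simple. Indeed, if $I$ and $J$ index bases of rows and of columns of $A\ne0$, then the submatrix $A[I,J]$ is invertible and $A=A[\cdot,J]\,A[I,J]^{-1}A[I,\cdot]$. These factors involve at most $2s$ non-zero entries of $A$. There are $n^{O(s)}$ choices for $I$, $J$ and the positions of these entries, and Cramer's rule gives degree $O(n)$.

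In the same way, the matrices \eqref{eq:skeleton} form an $s$-simple family. When families are added, the numbers of charts multiply, while the numbers of variables and the degrees add. So $\cB$ and $\cA_s-\cB$ are $sL$-simple. The family $\cF$ is also $sL$-simple: there are $n^{O(s)}$ choices of $I$ and $J$, and the map $X\mapsto X^{[\lambda]}$ adds one variable and multiplies the degree by $O(n)$. Finally, for each fixed $w$, the family $\cX$ is $M$-simple.

\paragraph*{The weights.} There are at most $(n+1)^{2p}$ choices of $\alpha,\alpha'$ in (G2). Fix them and a chart $U/q$ for $F$. The set in (G2) is then determined by the signs of the $n^2$ polynomials
\[
(U_{ij}+qP_{ij})^2-q^2\big(\tau(1+\alpha_i+\alpha'_j)^{1/2}+\tau'\big)^2
\]
in the $O(p)$ variables $z,x,x',\tau,\tau'$. Sets of type (G1) are handled in the same way. Warren's bound gives $\log|\cG|\le C_0pL=m/2$, for an absolute integer $C_0\ge3$.

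A binomial variable $\xi$ of mean $\mu$ satisfies $\E e^{\xi}\le e^{2\mu}$ and $\E e^{-\xi}\le e^{-\mu/2}$. So each of the events $\xi>2\mu+x$ and $\xi<\mu/2-x$ has probability at most $e^{-x}$. Taking $x=m$, we see that \eqref{eq:sample} fails with probability at most $2Le^{-m/2}\le e^{-2L}$. Taking $x=3L$, we have $|\Lambda_h|\le2n^2/h^2+3L$ for all $h\in\cD$, except with probability at most $e^{-2L}$. In that case
\[
\norm{w}_F^2\le\sum_{h\in\cD}h^2|\Lambda_h|\le2Ln^2+3L\cdot\tfrac{16}3n^2=18Ln^2 .
\]

\paragraph*{The signs.} Condition on $w$. On each chart $U/q$ for $\cX$, consider the polynomials $qU_e$ and $U_e^2-u^2\norm{U}_F^2$, where $u$ runs over a regular grid of $[0,1]$ with $\lceil4n^3/\eps\rceil$ cells. If two non-zero matrices give the same sign vector, their normalizations differ by at most $\eps/(4n^3)$ in every entry. By Warren's bound, $\{X/\norm{X}_F:X\in\cX,\ X\ne0\}$ thus has an $\eps/(4n^2)$-net of unit matrices, of cardinality at most $\exp(CM\log(n/\eps))$.

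For fixed unit matrices $X,X'$, the number $\inr{\Phi X,\Phi X'}$ is an average of $d$ independent variables with mean $\inr{X,X'}$ and sub-exponential norm at most $C$. By Bernstein's inequality, it deviates from its mean by more than $\eps/2$ with probability at most $2e^{-c\eps^2d}$. Under the assumption on $d$, no pair of the net does so, except with probability at most $e^{-2L}$. Finally, $\tr\Phi^*\Phi=n^2$, so $\Phi^*\Phi-\Id$ has operator norm at most $n^2$. Passing from the net to all normalized elements of $\cX$ therefore costs at most $\eps/2$, which proves \eqref{eq:rip}.

The total probability of failure is at most $3e^{-2L}\le n^{-2}$. \hfill$\square$

\end{document}
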